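# Safe Stabilization of Nonaffine Systems without Relaxed Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a system that is not affine in its input, Artstein's theorem turns a smooth control Lyapunov function into a relaxed, that is, measure-valued, feedback. This paper determines when an ordinary static feedback exists. The dynamics are continuous, and the state and input constraints are open. One assumption is made. It concerns only states whose velocities positively span exactly a plane, and it holds for generic smooth systems of dimension at least three. Under this assumption, a prescribed set can be made invariant and attracted to the target, by a static feedback smooth away from the target, if and only if a homotopy condition holds. The condition is that some feedback without spurious equilibria can be deformed, through nonzero averages of the velocities connected to it, into a field with a Lyapunov function on that set. The decay rate of this function is retained. As consequences, the classical index condition is sufficient for continuous stabilization of $\dot x=g(u)$ in dimension at least two, and pure-feedback systems with proper square links, each having a unique and regular zero at the target, are globally stabilizable by smooth static feedback. A planar example shows that the assumption cannot be dropped.

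**keywords:** state constraints, control Lyapunov functions, nonaffine systems, static feedback.

## I. Introduction

Vehicles that steer by redirecting a force, multicopters among them, are not affine in the variables that drive their motion. Their controllers must usually reach a target while keeping the state in a safe set [1]. The bicopter studied by Portella Delgado and Goel [2] shows the difficulty. Attitude and thrust enter its translational dynamics through a nonlinear map, and the safe backstepping law of [2] inverts the Jacobian of this map, which is singular at zero thrust. If forces could be averaged, the translational dynamics would be a double integrator. This raises a general question: when can a safe stabilizer of the averaged system be converted into a static feedback for the true system?

Earlier work has approached this question through control Lyapunov functions (CLFs), enlarged classes of feedback, and topological obstructions. For control-affine systems, a smooth CLF yields a static stabilizer [3], [4]. For nonaffine systems, it yields a relaxed feedback [3], and a continuous ordinary one may not exist [5], [6]. Static formulas are available when the derivative of the CLF has a special form in the input [7]. Time-periodic feedback [8] and discontinuous feedback [9] avoid such structure by leaving the class of continuous static laws. The conditions of Brockett [10], Krasnosel'skiĭ and Zabreĭko [11], and Coron [12], and their extensions [13], [14], address this class but are only necessary. The characterization in [15] is exact, but it is local and requires a section of the dynamics that itself defines a stable system. For pure-feedback systems with singular vector links, the global stabilizers of [16] are time-varying.

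This paper gives a necessary and sufficient condition for static stabilization on a prescribed safe set, subject to one assumption on planar velocity sets. The condition separates the problem into two parts. Stability has to be established only for an averaged vector field. The true system has to supply only a feedback with no spurious equilibria, in the right homotopy class. That feedback may be unstable, may have limit cycles, and may leave the safe set. The result is thus a converse to the homotopy obstructions of [11]–[13].

The construction changes the Lyapunov function together with the feedback. Small, steep steps are added to the function along thin walls, inside which the input can pass through values that would otherwise increase it. The main contributions are the characterization (Theorem 1), its reduction to a CLF and an index for a class of integrator chains (Theorem 2), and static backstepping through proper singular links (Theorem 3). Theorem 1 is an h-principle in the sense of Gromov [17], and its proof borrows the idea of iterated convexification from that theory. The cells used below resemble the patches of [18], and small functions with a large derivative on a thin set transverse to a cone appear in [19].

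Section II formulates the problem. Section III constructs the feedback and proves the characterization. Section IV gives applications and the planar counterexample, and Section V summarizes the results and their limits. Standard tools are stated in the Appendix.

## II. System Dynamics

Let the safe set $D\subset\mathbb R^n$ be open and contain the origin, and let $M\triangleq D\setminus\{0\}$. Consider
$$\dot x=f(x,u),\qquad (x,u)\in\mathcal U,\tag{1}$$
where $\mathcal U\subset M\times\mathbb R^m$ is open and $f$ is continuous. Define $U_x\triangleq\{u:(x,u)\in\mathcal U\}$. A *feedback* is a continuous map $k:M\to\mathbb R^m$ with $k(x)\in U_x$, and $f_k(x)\triangleq f(x,k(x))$. It is *equilibrium-free* if $f_k$ has no zero in $M$.

A *candidate* is a continuous function $V:D\to[0,\infty)$ that is smooth on $M$, vanishes exactly at the origin, and has compact sublevel sets. It is a *CLF* if, for each $x\in M$, some $u\in U_x$ satisfies $\nabla V(x)\cdot f(x,u)<0$.

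The objective is to find a *safe stabilizer*, that is, a feedback $k$ such that
$$\nabla W\cdot f_k<0\quad\text{on }M\tag{2}$$
for some candidate $W$. The origin is then stable, and every solution stays in $D$ and converges to it. A solution that reaches the origin is stopped there. When $f_k$ is continuous at the origin, these properties conversely imply (2) for some candidate, by Kurzweil's theorem [20]. Continuity of $k$ at the origin can be imposed by letting $U_x$ shrink to a point as $x\to0$.

Let $\kappa$ be an equilibrium-free feedback. For $x\in M$, define:

- $E_x$, the connected component of $\{u\in U_x:f(x,u)\ne0\}$ that contains $\kappa(x)$;
- $C_x$, the convex cone generated by $f(x,E_x)$;
- $K_x$, the closed convex hull of $f(x,E_x)$.

If $u(\cdot)$ is a path in $E_y$ that starts at $\kappa(y)$, then, for $x$ near $y$,
$$t\mapsto u(t)+\kappa(x)-\kappa(y)\tag{3}$$
is a path in $E_x$. Hence $\{(x,u):u\in E_x\}$ is open, and $x\mapsto K_x$ is lower semicontinuous.

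A *relaxation* of $\kappa$ is a continuous map $(x,s)\mapsto X_s(x)$ on $M\times[0,1]$ such that
$$X_0=f_\kappa,\qquad X_s(x)\in K_x\setminus\{0\}.\tag{4}$$
No stability is required of the fields $X_s$.

**Assumption 1.** Let $x\in M$, and let $E$ be a component of $\{u\in U_x:f(x,u)\neq0\}$. If the convex cone generated by $f(x,E)$ is a two-dimensional linear subspace, then $f(x,\cdot)$ maps some loop in $E$ to a loop that winds once around the origin of that subspace.

**Remark 1.** For $n\ge3$, Assumption 1 holds for a residual set of smooth $f$. Indeed, the condition that the first $J$ derivatives of $f$ with respect to $u_1$ span at most a plane has codimension $(n-2)(J-2)$. For large $J$, jet transversality [21] shows that it is generically met nowhere.

## III. Safe Control by Ordinary Feedback

This section converts a relaxation into a safe stabilizer. We first remove averaging when all velocities involved lie in a half-space. We then reduce general averages, locally, to finitely many averages of this kind. Finally, we move along the relaxation from $s=1$ back to $s=0$, keeping a Lyapunov function at every step.

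Fix a continuous decay rate $L:M\to[0,\infty)$, which may be zero. Throughout, $W$ is a smooth function on $M$. A vector $\zeta$ *descends for $W$* at $x$ if
$$\nabla W(x)\cdot\zeta<-L(x).$$
A set of vectors is *pointed* if it lies in an open half-space $\{\zeta:\eta\cdot\zeta>0\}$. Two nonzero vectors are *opposite* if one is a negative multiple of the other.

### A. Lyapunov Function Modification

**Proposition 1.** *Let $O\subset\mathbb R^n$ be open and $\Sigma\subset O$ compact. Let $H\subset\overline O\times\mathbb R^n$ be compact with pointed fibers, and let $\delta,\Lambda>0$. Then there exist $w\in C_c^\infty(O)$ and finitely many disjoint open sets $Q_i$ such that:*

*(a) the sets $\overline Q_i$ cover $\Sigma$ and lie in $O$, and each lies in a ball of radius $\delta$ centered in $\Sigma$;*

*(b) $|w|<\delta$, and $\nabla w(x)\cdot\zeta<\delta$ for all $(x,\zeta)\in H$;*

*(c) $\nabla w(x)\cdot\zeta<-\Lambda$ for all $(x,\zeta)\in H$ with $x\in\bigcup_i\partial Q_i$.*

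*Proof.* Let $y\in\Sigma$. The linear forms that are positive on the fiber of $H$ over $y$ form a nonempty open set, which contains a basis. After scaling this basis, there is an open ball $B\subset O$ about $y$, of radius less than $\delta$, such that $e\cdot\zeta\geq1$ for each basis element $e$ and each $(x,\zeta)\in H$ with $x\in B$. Choose an open parallelepiped about $y$, with closure in $B$, whose faces lie in level sets of the basis elements.

Cover $\Sigma$ by finitely many such parallelepipeds $P_i$, and define $Q_i\triangleq P_i\setminus\bigcup_{j<i}\overline P_j$. Then (a) holds, and each $\partial Q_i$ lies in the union of the faces.

Index all faces by $\nu$. Face $\nu$ lies in a hyperplane $e_\nu\cdot x=c_\nu$. Let $\chi_\nu\ge0$ be smooth, equal to $1$ on this face, and compactly supported in the corresponding ball. Define
$$w(x)\triangleq-(\Lambda+\delta)\,h\sum_\nu\chi_\nu(x)\tanh\frac{e_\nu\cdot x-c_\nu}{h}.\tag{5}$$
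As $h\to0^+$, we have $w=O(h)$ and, uniformly on $H$,
$$\nabla w(x)\cdot\zeta=-(\Lambda+\delta)\sum_\nu\chi_\nu(x)\operatorname{sech}^2\Big(\frac{e_\nu\cdot x-c_\nu}{h}\Big)\,e_\nu\cdot\zeta+O(h).$$
Every summand is nonnegative, and summand $\nu$ is at least $1$ on face $\nu$. Thus (b) and (c) hold for small $h$. ∎

**Proposition 2.** *Let $O\subset M$ be open, and let $G:O\times[0,1]\to\mathbb R^n$ be continuous. Assume that each set $G(x,[0,1])$ is pointed and contains a vector that descends for $W$. Let $\tau:O\to[0,1]$ be continuous, and assume that $G(x,\tau(x))$ descends outside a compact subset of $O$.*

*Then, for each $\delta>0$, there exist $w\in C_c^\infty(O)$ with $|w|<\delta$ and a continuous $\tau':O\to[0,1]$, equal to $\tau$ outside a compact subset of $O$, such that $G(x,\tau'(x))$ descends for $W+w$ on $O$.*

*Proof.* Choose a compact $\Sigma\subset O$ whose interior contains the exceptional compact set, and an open $O'\supset\Sigma$ with compact closure in $O$. By compactness, we may decrease $\delta$ so that:

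1. $\nabla W\cdot G(x,\tau(x))<-L-\delta$ on $\overline{O'}\setminus\operatorname{int}\Sigma$;
2. on each ball of radius $\delta$ centered in $\Sigma$, some constant $t$ satisfies $\nabla W\cdot G(x,t)<-L-\delta$.

Apply Proposition 1 in $O'$, with $H=\{(x,G(x,t)):x\in\overline{O'},\,t\in[0,1]\}$ and $\Lambda>\max_H(\nabla W\cdot\zeta+L)$. For the function $W+w$, the field $G(x,\tau(x))$ descends outside $\bigcup_i\overline Q_i$. On $\overline Q_i$, the field $G(x,t_i)$ descends for some constant $t_i$. On $\partial Q_i$, the vector $G(x,t)$ descends for every $t$.

The points of $\overline Q_i$ at which some $G(x,t)$ fails to descend therefore form a compact subset of $Q_i$. Let $\chi_i:Q_i\to[0,1]$ be continuous, compactly supported, and equal to $1$ on that subset. Take $\tau'=(1-\chi_i)\tau+\chi_it_i$ on $Q_i$, and $\tau'=\tau$ elsewhere. ∎

### B. Controller Synthesis

#### 1) Removing local averages

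Fix $y\in M$. A *network* at $y$ is a finite connected topological graph $\Gamma$ together with a continuous map $G:B\times\Gamma\to\mathbb R^n$, where $B\subset M$ is a ball about $y$ and $G(y,\cdot)$ has no zero. A point $p\in\Gamma$ *carries* the field $G_p\triangleq G(\cdot,p)$, and we write $\hat p\triangleq G(y,p)$. A path in $\Gamma$ is pointed if the vectors $\hat p$ along it form a pointed set.

Suppose that a pointed path joins $p$ to $q$. A *shortcut* is a new edge from $p$ to $q$ that carries the fields
$$(1-t)G_p+tG_q,\qquad t\in[0,1].\tag{6}$$
Adding it gives another network. An *extension* of $\Gamma$ is obtained by adding finitely many shortcuts in succession. Later shortcuts may use earlier ones.

**Proposition 3.** *Let $\Gamma'$ be an extension of $\Gamma$, and let $o\in\Gamma$. There is a ball $B'$ about $y$ with the following property. Let $Q\subset B'$ be open, and let $\gamma:Q\to\Gamma'$ be continuous and equal to $o$ outside a compact subset of $Q$. Let $W$ be any function for which $G(x,\gamma(x))$ descends on $Q$.*

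*Then, for each $\delta>0$, there exist $w\in C_c^\infty(Q)$ with $|w|<\delta$ and a continuous $\gamma':Q\to\Gamma$, equal to $o$ outside a compact subset of $Q$, such that $G(x,\gamma'(x))$ descends for $W+w$ on $Q$.*

*Proof.* By induction, it suffices to remove one shortcut. Let $\alpha:[0,1]\to\Gamma$ be its pointed path, and choose $B'$ so that $G(x,\alpha([0,1]))$ is pointed for all $x\in B'$.

Let $O$ be the set on which $\gamma$ lies in the interior of the new edge, and let $\tau(x)\in(0,1)$ be the coordinate of $\gamma(x)$ on that edge. The set $O$ is open, with compact closure in $Q$. At each $x\in O$, a convex combination of $G(x,\alpha(0))$ and $G(x,\alpha(1))$ descends, so one of these two vectors descends.

Let $\varrho:\Gamma'\to\Gamma$ be the retraction that maps the point $t$ of the new edge to $\alpha(t)$. The continuous field $G(x,\varrho(\gamma(x)))$ descends on $Q\setminus O$. It therefore fails to descend only on a compact subset of $O$. Apply Proposition 2 to $(x,t)\mapsto G(x,\alpha(t))$, and take $\gamma'=\alpha\circ\tau'$ on $O$ and $\gamma'=\gamma$ elsewhere. This map is continuous because it equals $\varrho\circ\gamma$ near $\partial O$. ∎

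#### 2) Generating local averages

Call $p$ and $q$ *adjacent*, written $p\sim q$, if some path from $p$ to $q$ carries the fields (6). The vectors of adjacent points are not opposite. We use the following *triangle rule*: if $p\sim c\sim q$ and $\{\hat p,\hat c,\hat q\}$ is pointed, then one shortcut makes $p\sim q$.

**Proposition 4.** *Assume that the vectors $G(y,\Gamma)$ satisfy one of the following conditions:*

*(a) they span a space of dimension at least three;*

*(b) they lie on a ray or in a closed half-plane bounded by a line through the origin;*

*(c) they lie in a two-dimensional subspace and wind once around the origin along some loop of $\Gamma$.*

*Then any $p,q\in\Gamma$ whose vectors are not opposite are adjacent in some extension, and that extension satisfies the same condition.*

*Proof.* Shortcuts preserve each condition. Every path from $p$ to $q$ can be divided into pointed subpaths, so adding shortcuts gives a chain
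$$p=p_0\sim p_1\sim\dots\sim p_N=q.$$

In case (a), choose the chain to include three points with independent vectors. Let $p_i,\dots,p_j$ be a shortest subchain whose vectors span dimension three. Its interior vectors span only a line. Otherwise, by minimality, both end vectors would lie in the plane that the interior vectors span. Since consecutive vectors are not opposite, the interior vectors lie on one ray. The path along the subchain thus lies in the cone generated by the independent vectors $\hat p_i,\hat p_{i+1},\hat p_j$, and it is pointed.

Take a point of the segment from $p_i$ to $p_{i+1}$ and join it to $p_j$ by a shortcut. In this way we obtain a point $c\sim p_j$ for which $\hat c$ is any prescribed point of the triangle with vertices $\hat p_i,\hat p_{i+1},\hat p_j$. A linear subspace of dimension at most two meets this triangle in at most a segment. We may therefore choose $\hat c$ outside $\operatorname{span}(\hat p,\hat q)$ and outside every $\operatorname{span}(\hat p_l,\hat p_{l+1})$.

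Two vectors that are not opposite, together with a vector outside their span, form a pointed set. Starting at $p_j$, the triangle rule gives $c\sim p_l$ for every $l$. One more application, to $p\sim c\sim q$, gives $p\sim q$.

If all vectors lie on a ray, one shortcut suffices. In the remaining cases, choose the path so that its vector turns through a total angle in $(-\pi,\pi)$. This is automatic in case (b), and it is achieved in case (c) by inserting copies of the loop in either direction. The chain then has lifted angles $\theta_l\in\mathbb R$ with
$$|\theta_{l+1}-\theta_l|<\pi,\qquad|\theta_N-\theta_0|<\pi.\tag{7}$$
If $N\ge2$, some three consecutive angles lie in an interval of length less than $\pi$. This follows from the second inequality if the sequence is monotone, and from the first, at a local extremum, if it is not. The triangle rule removes the middle point from the chain and preserves (7). Repeat until $N=1$. ∎

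#### 3) Moving along the relaxation

Fix an equilibrium-free feedback $\kappa$ whose components $E_x$ satisfy Assumption 1, and a relaxation $X$ of $\kappa$. Let $A$ be a closed subset of $M$, possibly empty, on which $X_s=f_\kappa$ for all $s$.

A *mixed feedback* is a pair $(k,\sigma)$, where $k$ is a feedback, $\sigma:M\to[0,1]$ is continuous, and $k=\kappa$ wherever $\sigma>0$. Its *field* is
$$f_k(x)+X_{\sigma(x)}(x)-f_\kappa(x).\tag{8}$$
This field equals $X_\sigma$ where $\sigma>0$, and $f_k$ where $\sigma=0$.

**Proposition 5.** *Let the field of $(k,\sigma)$ descend for $W$ on $M$, and let $\ell:M\to[0,1]$ be continuous. Assume that $\Omega\triangleq\{\sigma>\ell\}$ has compact closure in $M$, and that $X_\sigma$ and $X_\ell$ are nowhere opposite on $\Omega$.*

*Then, for each $\delta>0$, there exist $w\in C_c^\infty(\Omega\setminus A)$ with $|w|<\delta$ and a mixed feedback $(k',\sigma')$ with $\sigma'\le\ell$ whose field descends for $W+w$ on $M$. Moreover, $k'=k$ outside a compact subset of $\Omega\setminus A$.*

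*Proof.* Let $Z$ be the field of $(k,\sigma)$, and let $Y$ be the field of $(k,\min(\sigma,\ell))$. They agree outside $\Omega\setminus A$. Hence the points at which $Y$ does not descend form a compact subset of $\Omega\setminus A$. Let $\Sigma\subset\Omega\setminus A$ be a compact neighborhood of that subset. On $\Omega$, the vector $\eta\triangleq Y/|Y|+Z/|Z|$ satisfies $\eta\cdot Y>0$ and $\eta\cdot Z>0$.

*Step 1: a descending average.* Fix $y\in\Sigma$. Since $Z(y)\in K_y$, there is a convex combination
$$z=\sum_j\mu_jf(y,u_j),\qquad u_j\in E_y,$$
that descends at $y$ and satisfies $\eta(y)\cdot z>0$.

We may assume that the vectors $f(y,u_j)$ are independent. Indeed, given a linear relation among them, choose its sign so that its coefficients have nonnegative sum, and subtract a multiple of it from $(\mu_j)$ until one weight vanishes. Repetition leaves independent vectors with total weight in $(0,1]$. Normalizing the weights multiplies $z$ by a factor of at least $1$, which preserves both inequalities because $L\geq0$.

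*Step 2: a network at $y$.* Start with a vertex that carries $f_\kappa$. Attach one edge that carries $X_{t\ell(x)}(x)$, $t\in[0,1]$. Its far end $o$ carries $Y$. Attach further edges that carry the velocities of the inputs (3), for the following paths in $E_y$:

- a path to each $u_j$;
- paths to finitely many inputs whose velocities span the same space as $C_y$;
- if $C_y$ is a plane, a loop from Assumption 1, based at $\kappa(y)$ and attached at both ends.

Call this network $\Gamma_y$. Its vectors at $y$ are nonzero and lie in $\overline{C_y}$. If $C_y$ has dimension one, it is a ray because $E_y$ is connected. If it has dimension two and is not a plane, it lies in a closed half-plane. Thus Proposition 4 applies in every case.

By independence, no partial sum of $z$ is opposite to the next summand. Repeated use of Proposition 4 therefore gives an extension with a point $p$ such that $\hat p=z$. Since $\eta(y)$ is positive on both $Y(y)$ and $z$, a further extension makes $o\sim p$. Let $Z_y$ be the field carried by $p$.

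Choose a closed ball $B_y\subset\Omega\setminus A$ about $y$ on which Proposition 3 applies, the inputs (3) lie in $U_x$, the field $Z_y$ descends for $W$, and $\eta\cdot Z_y>0$.

*Step 3: division into small cells.* Cover $\Sigma$ by the interiors of finitely many of these balls, and let $O$ be their union. Let $H$ be the union of the graph of $Y$ over $\overline O$ and the graphs of the fields $Z_y$ over the selected balls. Its fibers are pointed because $\eta$ is positive on them.

Apply Proposition 1 with $\Lambda>\max_H(\nabla W\cdot\zeta+L)$. Choose its tolerance smaller than $\delta/2$, than a Lebesgue number of the cover, and than the margins by which $Z_y$ descends on $B_y$ and $Y$ descends on $\overline O\setminus\operatorname{int}\Sigma$. We obtain a function $w_0$ and cells $Q_i$. For $W+w_0$, the field $Y$ descends outside $\bigcup_iQ_i$, including on each $\partial Q_i$. Each $\overline Q_i$ lies in some $B_y$, on which $Z_y$ still descends.

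*Step 4: synthesis in each cell.* Let $\chi_i:Q_i\to[0,1]$ be continuous, compactly supported, and equal to $1$ wherever $Y$ does not descend for $W+w_0$. Then $(1-\chi_i)Y+\chi_iZ_y$ descends on $Q_i$. Since $o\sim p$, this field has the form required by Proposition 3. We obtain $w_i\in C_c^\infty(Q_i)$ with $|w_i|<\delta/2$, and a map $\gamma_i':Q_i\to\Gamma_y$ whose field descends for $W+w_0+w_i$.

The map $\gamma'_i$ defines a mixed feedback on $Q_i$. On the first edge of $\Gamma_y$, take $(k',\sigma')=(\kappa,t\ell)$. On the other edges, take $\sigma'=0$ and let $k'$ be the input (3). Near $\partial Q_i$ we have $\gamma_i'=o$, so this pair equals $(\kappa,\ell)=(k,\min(\sigma,\ell))$. Extend it by $(k,\min(\sigma,\ell))$ outside the cells, and set $w=w_0+\sum_iw_i$. ∎

### C. Stability Analysis

**Theorem 1.** *Consider (1) under Assumption 1. The following statements are equivalent.*

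*(i) There exists a safe stabilizer.*

*(ii) There exist an equilibrium-free feedback $\kappa$, a relaxation $X$ of $\kappa$, and a candidate $V$ such that $\nabla V\cdot X_1<0$ on $M$.*

*Moreover, suppose that (ii) holds with $\nabla V\cdot X_1<-L$, and let $\varepsilon:M\to(0,\infty)$ be continuous. Then there exist a feedback $k$, smooth on $M$, and a candidate $W$ such that*
$$|W-V|<\varepsilon,\qquad\nabla W\cdot f_k<-L\quad\text{on }M.\tag{9}$$
*If $A$ is closed in $M$, $X_s=f_\kappa$ on $A$ for all $s$, and $\kappa$ is smooth near $A$, then one can take $k=\kappa$ and $W=V$ on $A$. The construction uses Assumption 1 only for the components $E_x$.*

*Proof.* If (i) holds, take $\kappa=k$, $X_s=f_k$, and $V=W$.

For the converse, we may assume that $\varepsilon\le V/2$. Take a locally finite partition of unity $(\rho_j)$ on $M$ with compact supports. By uniform continuity, there are integers $N_j$ such that $X_s(x)$ and $X_{s'}(x)$ are not opposite if $x\in\operatorname{supp}\rho_j$ and $|s-s'|\le1/N_j$.

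Start from $\ell_0=1$. Subtract $\rho_1/N_1$ a total of $N_1$ times, then subtract $\rho_2/N_2$ a total of $N_2$ times, and so on. This gives continuous functions $\ell_0\ge\ell_1\ge\cdots$ that are eventually zero on each compact set. The sets $\{\ell_i>\ell_{i+1}\}$ have compact closures and form a locally finite family.

The field of the mixed feedback $(k_0,\sigma_0)=(\kappa,1)$ is $X_1$, which descends for $W_0=V$. Given $(k_i,\sigma_i)$ and $W_i$ with $\sigma_i\le\ell_i$, apply Proposition 5 with $\ell=\ell_{i+1}$. Choose $\delta$ so that $|W_{i+1}-W_i|<2^{-i-1}\varepsilon$.

On each compact set, $k_i$ and $W_i$ are eventually constant and $\sigma_i$ is eventually zero. The limits are a feedback $k$ and a smooth function $W$ that satisfy (9). By local finiteness, they equal $\kappa$ and $V$ near $A$. Since $V/2<W<3V/2$, setting $W(0)=0$ makes $W$ a candidate.

Finally, the graph of $k$ lies in the open set $\{(x,u)\in\mathcal U:\nabla W\cdot f<-L\}$. A partition of unity gives a smooth approximation of $k$ whose graph lies in the same set and which equals $\kappa$ on $A$. ∎

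**Remark 2.** Along closed-loop solutions, (9) gives $\int L(x(t))\,dt\le V(x(0))+\varepsilon(x(0))$. The cost bound certified for the averaged system is thus retained with arbitrarily small loss.

**Remark 3.** Suppose that $U_x=U$ is connected and that, for every $x\in M$, the closed convex hull of $f(x,U)$ omits zero. Then Assumption 1 is vacuous, and a CLF alone suffices. Indeed, a partition of unity gives
$$X_1(x)=\sum_j\rho_j(x)f(x,u_j),\qquad \nabla V\cdot f(x,u_j)<0\ \text{ on }\operatorname{supp}\rho_j,\tag{10}$$
and the straight line from any $f_\kappa$ to $X_1$ is a relaxation.

## IV. Applications

### A. An Index Criterion

The *index* of an equilibrium-free feedback $\kappa$ is the degree of $f_\kappa/|f_\kappa|$ on a small sphere about the origin. Consider
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{r-1}=x_r,\quad\dot x_r=b(x,u),\tag{11}$$
where $x_i\in\mathbb R^d$, $d\ge2$, $r\ge1$, and $n=rd$. The set of *rest states* is $R\triangleq\{x\in M:x_2=\dots=x_r=0\}$. For $r=1$, it is all of $M$.

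**Theorem 2.** *Assume that $R\cup\{0\}$ is star-shaped about the origin, that $\{u\in U_x:f(x,u)\ne0\}$ is connected for each $x\in M$, and that $b(x,U_x)$ generates $\mathbb R^d$ as a convex cone for each $x\in R$. If $d=2$, let Assumption 1 hold as well. Then (11) has a safe stabilizer if and only if it has a CLF and an equilibrium-free feedback of index $(-1)^n$.*

*Proof.* Necessity follows from (2) and Appendix A.1.

For sufficiency, let $V$ and $\kappa$ be given, and define $X_1$ by (10). By connectedness, $X_1(x)\in K_x$. Set $X_0=f_\kappa$, and write $X_i=(x_2,\dots,x_r,\beta_i)$ for $i=0,1$. Both $\beta_i$ are nonzero on $R$.

On a small sphere $|x|=\epsilon$, the field $X_i$ is linearly homotopic, without zeros, to
$$\Big(x_2,\dots,x_r,\ \tfrac{|x_1|}{\epsilon}\,\beta_i\big(\epsilon x_1/|x_1|,0,\dots,0\big)\Big).$$
Its index is therefore the degree of $\beta_i$ on a small sphere in $R$, times a sign that depends only on $r$ and $d$. Both indices are $(-1)^n$, by hypothesis and Appendix A.1. Since $R$ deformation retracts onto that sphere, Hopf's theorem gives a homotopy $\beta_s:R\to\mathbb R^d\setminus\{0\}$ from $\beta_0$ to $\beta_1$.

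For $x\in R$, the set $K_x$ contains a ball about zero in $\{0\}\times\mathbb R^d$, whose radius is locally bounded below. Hence there is a continuous $\lambda:R\to(0,1]$ with $(0,\lambda\beta_s)\in K_x$ for all $s$. Follow the segment from $\beta_0$ to $\lambda\beta_0$, then $\lambda\beta_s$, then the segment from $\lambda\beta_1$ to $\beta_1$. This joins $X_0$ to $X_1$ over $R$ within $K_x\setminus\{0\}$.

Michael's theorem extends this selection of $K_x$ from $(R\times[0,1])\cup(M\times\{0,1\})$ to $M\times[0,1]$. Outside $R$, every vector in $K_x$ has the same nonzero block $(x_2,\dots,x_r)$, so the extension is a relaxation. For the same reason, $C_x$ can be a plane only if $x\in R$ and $d=2$. Theorem 1 now applies. ∎

**Corollary 1.** *Let $g:\mathbb R^m\to\mathbb R^n$ be continuous, with $g(0)=0$ and $n\ge2$. The system $\dot x=g(u)$ is locally asymptotically stabilizable by a continuous feedback with $k(0)=0$ if and only if there is a continuous $\kappa$ with $\kappa(0)=0$ such that the origin is an isolated zero of $g\circ\kappa$ of index $\pm1$.*

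*Proof.* Necessity follows from Kurzweil's theorem and Appendix A.1. For sufficiency, compose $\kappa$ with a reflection if necessary, so that the index is $(-1)^n$. Let $D$ be a small ball of radius $\epsilon$ about the origin. Let $U_x$ be the component containing $\kappa(x)$ of
$$\Big\{u:\ g(u)\ne0,\ |u|<|x|+\max_{|y|\le|x|}|\kappa(y)|\Big\}.$$
These sets form an open constraint by (3). Each $U_x$ contains the image under $\kappa$ of the sphere of radius $|x|$, on which $g\circ\kappa$ has degree $\pm1$. Thus $g(U_x)$ contains every direction, Assumption 1 holds, and $|x|^2/(\epsilon^2-|x|^2)$ is a CLF. Apply Theorem 2 with $r=1$. The constraint forces $k(x)\to0$ as $x\to0$. ∎

In particular, if $m=n\geq2$ and the zero of $g$ is isolated, the system is stabilizable in this sense exactly when that zero has index $\pm1$. No right inverse of $g$ is needed.

### B. Backstepping through Singular Links

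Call a smooth map $b(x,v)\in\mathbb R^d$, with $v\in\mathbb R^d$ and $d\ge1$, an *admissible link* if:

- $|b(x,v)|\to\infty$ as $|v|\to\infty$, uniformly for $x$ in compact sets;
- $b(0,v)=0$ exactly when $v=0$, and $\partial_vb(0,0)$ is invertible.

Away from the origin, an admissible link may have arbitrary singularities.

**Proposition 6.** *Let $a:D\to\mathbb R^{n-d}$ and $\beta:D\to\mathbb R^d$ be smooth and vanish at the origin. Let $V$ be a candidate, smooth on $D$, with $\nabla V\cdot(a,\beta)<0$ on $M$. If $b$ is an admissible link, then $\dot x=(a(x),b(x,u))$, $u\in\mathbb R^d$, has a safe stabilizer $k$ such that $k$ and $W$ in (2) are smooth on all of $D$, with $k(0)=0$.*

*Proof.* The implicit function theorem and properness give $c,\epsilon>0$ and a smooth map $\psi$ with $\psi(0,0)=0$ such that, whenever $V(x)\le2c$:

- $b(x,\psi(x,z))=z$ for $|z|\le\epsilon$;
- $\psi(x,0)$ is the only zero of $b(x,\cdot)$;
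- $|\beta(x)|\le\epsilon$.

Let $\bar\beta$ be the radial projection of $\beta$ onto the closed ball of radius $\epsilon$. Define $A_c\triangleq\{0<V\le c\}$ and $R\triangleq\{x\in M:a(x)=0\}$, and note that $\beta\ne0$ on $R$. The gradient flow of $V$ gives a strong deformation retraction $\pi_s$ of $D$ onto $\{V\le2c\}$, with $\pi_0$ the identity.

For $x\in R$ and $\mu>0$, define
$$u_\mu(x)\triangleq(1-\mu)\,\psi(\pi_1x,0)+\mu\,\psi(\pi_1x,\bar\beta(x)).$$
Then $b(\pi_1x,u_\mu(x))\ne0$. By properness and a partition of unity, there is a continuous $\lambda:R\to[1,\infty)$, equal to $1$ on $R\cap A_c$, such that
$$b(\pi_sx,u_\mu(x))\ne0\quad\text{for all }s\in[0,1],\ \mu\ge\lambda(x).\tag{12}$$
Set $\kappa=u_\lambda$ on $R$ and $\kappa=\psi(x,\beta(x))$ on $A_c$, and extend $\kappa$ to $M$ by Tietze's theorem. This feedback is equilibrium-free.

On $R$, deform $b(x,\kappa(x))$ first through $b(\pi_sx,\kappa(x))$. Continue through $b(\pi_1x,u_\mu(x))$ as $\mu$ decreases from $\lambda$ to $1$, and then along the segment from $\bar\beta$ to $\beta$. This homotopy has no zeros and is constant on $R\cap A_c$. Extend it to a homotopy $\beta_s$ on $M$, from $b(x,\kappa(x))$ to $\beta$, that is constant on $A_c$.

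We claim that $(a,\beta_s)$ is a relaxation. Each $b(x,\cdot)$ is properly homotopic to $b(0,\cdot)$, so it has degree $\pm1$ and is onto. Thus $K_x=\{a(x)\}\times\mathbb R^d$ outside $R$. For $x\in R$, the set $E_x$ is unbounded by (12), and there are two cases.

- If $d\ge2$, then $E_x$ contains the exterior of a ball, so $K_x=\{0\}\times\mathbb R^d$. For $d=2$, a large circle is the loop required by Assumption 1.
- If $d=1$, then $E_x$ is a half-line ending at a zero of $b(x,\cdot)$. Its image is the half-line $(0,\infty)$ or $(-\infty,0)$ that contains $\beta_0(x)$, and hence every $\beta_s(x)$.

Apply Theorem 1 with $A=A_{c/2}$. Near the origin, $k=\psi(x,\beta(x))$ and $W=V$, so both are smooth on $D$. ∎

**Theorem 3.** *Consider the pure-feedback system*
$$\dot x_i=f_i(x_1,\dots,x_i,x_{i+1}),\qquad i=1,\dots,r,\tag{13}$$
*where $x_i\in\mathbb R^d$, $x_{r+1}=u\in\mathbb R^d$, and each $f_i$ is an admissible link in its last argument. Let $S\subset\mathbb R^d$ be an open set that contains the origin and is diffeomorphic to $\mathbb R^d$. Then there is a smooth static feedback on $S\times\mathbb R^{(r-1)d}$ under which this set is forward invariant and the origin is asymptotically stable and attracts all of it.*

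*Proof.* Let $V$ be the pullback of $|\cdot|^2$ by a diffeomorphism $S\to\mathbb R^d$ that fixes the origin. Proposition 6, with $a$ absent and $\beta=-\nabla V$, stabilizes the first equation with $x_2$ as input.

Suppose that the first $i$ equations have a smooth stabilizer and a smooth candidate. Appendix B gives the same for these equations followed by $\dot x_{i+1}=\beta$. Proposition 6 then replaces $\beta$ by the link $f_{i+1}$. Induction on $i$ completes the proof. ∎

### C. The Bicopter

The system of [2] illustrates how a relaxation is found. With the waypoint at the origin and $F>0$ the thrust per unit mass, its translational dynamics are
$$\dot x_1=x_2,\qquad\dot x_2=b(\theta,F)\triangleq(-F\sin\theta,\ F\cos\theta-g).$$
Let $D$ be the open box of safe positions and velocities. In the $\operatorname{atanh}$ coordinates of [2], Appendix B gives a smooth acceleration $\beta$ that safely stabilizes the double integrator on $D$.

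Let $\psi$ be a local inverse of $b$ near hover, and let $\bar\beta$ be the radial projection of $\beta$ onto a small ball. Take $\kappa=\psi(\bar\beta)$ and
$$X_s=\big(x_2,\ (1-s)\bar\beta+s\beta\big).$$
The zeros of $b$ are isolated and regular, so Assumption 1 holds and $K_x=\{x_2\}\times\mathbb R^2$. The fields $X_s$ do not vanish on $M$ and are independent of $s$ near the origin. Theorem 1 gives a smooth safe stabilizer with $F>0$. Two further backstepping steps in $(\theta,\log F)$ extend it to the dynamically extended model of [2], with unbounded inputs and any positive initial thrust.

### D. A Planar Counterexample

**Proposition 7.** *Assumption 1 cannot be omitted from Theorem 1 or Theorem 2.*

*Proof.* On $D=\mathbb C$, consider
$$\dot z=-e^{i(|z|^2+u)}z,\qquad|u|<2\pi.\tag{14}$$
The velocities at $z$ fill the circle of radius $|z|$, so $|z|^2$ is a CLF. The feedback $\kappa=0$ is equilibrium-free and has index $1$. The fields $X_s=-e^{i(1-s)|z|^2}z$ form a relaxation with $X_1=-z$.

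Suppose that $k$ is a safe stabilizer. Take a solution that starts on $|z|=5$. Let $t_0$ be its last time on this circle, and let $t_1$ be its first later time on $|z|=1$. Since $W$ decreases, a continuous branch $\xi=\log z$ is a simple $C^1$ arc that crosses a vertical strip from right to left. Its tangent is $-e^{i\phi}$, where $\phi=|z|^2+k(z)$.

We use Hopf's secant argument [22]. The direction of $\xi(t)-\xi(s)$ is continuous on the triangle $t_0\le s\le t\le t_1$, with the tangent as its value on the diagonal. On the sides $s=t_0$ and $t=t_1$, it stays in the closed left half-plane. Hence $|\phi(t_1)-\phi(t_0)|\le\pi$. However, $|k|<2\pi$ gives $|\phi(t_1)-\phi(t_0)|>24-4\pi>\pi$, a contradiction. ∎

## V. Conclusions

Under one assumption on planar velocity sets, this paper reduced static safe stabilization of a nonaffine system to a Lyapunov inequality for an averaged field and a homotopy of nonvanishing fields. The resulting feedback retains the safe set, the input constraints, and the decay rate of the averaged design. The reduction gave an index criterion for a class of integrator chains and a static backstepping procedure for admissible singular links.

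The construction gives no closed formula or gain bound, and the feedback may vary rapidly near the walls. Quantitative estimates, and a criterion for planar velocity sets that violate Assumption 1, are left open.

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[2] J. M. Portella Delgado and A. Goel, "Stability preserving safe control of a bicopter," arXiv:2510.07145, 2025.

[3] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, vol. 7, 1983.

[4] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Systems & Control Letters*, vol. 13, 1989.

[5] E. D. Sontag and H. J. Sussmann, "Remarks on continuous feedback," *IEEE Conference on Decision and Control*, 1980.

[6] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026, 1999.

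[7] M. C. Belhadjoudja, M. Krstić, M. Maghenem, and E. Witrant, "From Sontag's to Cardano-Lyapunov formula for systems not affine in the control: Convection-enabled PDE stabilization," arXiv:2403.18071, 2024.

[8] J.-M. Coron and L. Rosier, "A relation between continuous time-varying and discontinuous feedback stabilization," *J. Math. Systems Estim. Control*, vol. 4, 1994.

[9] Y. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Analysis*, vol. 37, 1999.

[10] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[11] M. A. Krasnosel'skiĭ and P. P. Zabreĭko, *Geometrical Methods of Nonlinear Analysis*, Springer, 1984.

[12] J.-M. Coron, "A necessary condition for feedback stabilization," *Systems & Control Letters*, vol. 14, 1990.

[13] M. D. Kvalheim, "Obstructions to asymptotic stabilization," *SIAM J. Control Optim.*, vol. 61, 2023.

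[14] W. Jongeneel, M. Scolamiero, and K. H. Johansson, "On necessary conditions for feedback stabilizability when the control space is a fiber bundle," arXiv:2611.12143, 2026.

[15] B. A. Christopherson, B. S. Mordukhovich, and F. Jafari, "Continuous feedback stabilization of nonlinear control systems by composition operators," *ESAIM: COCV*, vol. 28, 2022.

[16] S. S. Pavlichkov and S. S. Ge, "Global stabilization of the generalized MIMO triangular systems with singular input-output links," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[17] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[18] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM: COCV*, vol. 4, 1999.

[19] G. Alberti, M. Csörnyei, and D. Preiss, "Structure of null sets in the plane and applications," *European Congress of Mathematics*, 2005.

[20] J. Kurzweil, "On the inversion of Lyapunov's second theorem on stability of motion," *Czechoslovak Math. J.*, vol. 6, 1956.

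[21] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[22] H. Hopf, "Über die Drehung der Tangenten und Sehnen ebener Kurven," *Compositio Math.*, vol. 2, 1935.

[23] E. Michael, "Continuous selections. I," *Annals of Mathematics*, vol. 63, 1956.

[24] M. Krstić, I. Kanellakopoulos, and P. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

## Appendix

### A. Topological results

1. *Index of a stable field* [11, §52]. An asymptotically stable equilibrium of a smooth field in $\mathbb R^n$ has index $(-1)^n$. The same therefore holds for a continuous field $\Phi$ on $M$ with $\nabla W\cdot\Phi<0$ for a candidate $W$. Indeed, $\Phi$ is linearly homotopic to $-\nabla W$ without zeros, and multiplying $-\nabla W$ by a sufficiently flat positive function makes it smooth at the origin.

2. *Hopf's theorem* [21]. For $d\ge2$, two continuous maps $S^{d-1}\to\mathbb R^d\setminus\{0\}$ of equal degree are homotopic.

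3. *Michael's theorem* [23]. Consider a lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^n$. Every continuous selection on a closed subset extends to a continuous selection on the whole space.

### B. Backstepping through an integrator

The following step is standard [24]. Let $\Phi$, $k$, and a candidate $W$ be smooth, with $\Phi(0,0)=0$, $k(0)=0$, and $\nabla W\cdot\Phi(x,k(x))<0$ on $M$. Write $\Phi(x,v)=\Phi(x,k(x))+N(x,v)(v-k(x))$ with $N$ smooth, and define
$$V\triangleq W+\tfrac12|v-k|^2,\qquad\beta\triangleq(\partial_xk)\,\Phi(x,v)-N^{\mathrm T}\nabla W-(v-k).$$
Then $V$ is a smooth candidate on $D\times\mathbb R^d$, and $\beta(0,0)=0$. Along $\dot x=\Phi(x,v)$, $\dot v=\beta$,
$$\dot V=\nabla W\cdot\Phi(x,k(x))-|v-k|^2,$$
which is negative away from the origin.
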